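# Complexity of concept classes induced by analytic statistical models: two theorems of Koopman–Pitman–Darmois type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes classifiers of a discrete Markov network with $m$ free parameters form a class whose Vapnik–Chervonenkis dimension and Euclidean dimension both equal $m+1$. In this paper, we ask what such information tells us about a model. We consider positive real-analytic models with $m$ non-redundant parameters on connected open sample and parameter spaces. We allow arbitrary class priors, and assume that the score has rank at least two as a function of the observation. We show that either dimension equals $m+1$ if and only if the model lies in an $m$-dimensional exponential or power family. We then determine when the Bayes classifiers are, locally, Boolean combinations of boundedly many half-spaces in one finite-dimensional feature space. This happens exactly when the log-likelihood ratios, composed with the identity, an exponential or a Weierstrass elliptic function, have finite transcendence degree. The feature map is arbitrary, so this condition is necessary for finite Euclidean dimension. For example, naive Bayes with one Gaussian and one Cauchy feature has infinite Euclidean dimension, although two Gaussian or two Cauchy features give a finite value.

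**Keywords:** Classification; Euclidean dimension; Exponential family; Transcendence degree; Vapnik–Chervonenkis dimension

## 1. Introduction

A statistical model gives rise to classifiers: choose one distribution for each of two classes, choose class priors, and predict the more probable class. Markov networks and Bayesian networks are often used in this way. For discrete networks without hidden variables, the resulting classifiers are linear in a fixed finite list of features, so they can be combined with kernel methods.

Two numbers describe the size of such a class. The Vapnik–Chervonenkis (VC) dimension controls its generalization error. The Euclidean dimension is the least number of features in which all its members are linear. Li and Yang [18] proved that, for a non-complete discrete Markov network, both equal the dimension of the toric ideal, which is the number of free parameters plus one. They were led by the question of whether these two values can be read off from the dimension of the model. Their theorem suggests two questions about models in general. (1) For which models does the same formula hold? (2) For which models does any finite list of features suffice?

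Nakamura et al. [19] bounded the Euclidean dimension of Boolean Bayesian networks within a factor of two, and Yang and Wu [28] computed both dimensions for networks without V-structures. Ben-David et al. [5], Forster [11], Alon et al. [1] and Frick et al. [12] gave counting, spectral and topological lower bounds on Euclidean dimension for finite classes. It is classical that exponential families have linear Bayes classifiers; see [16] for a recent account. Converses are known under much stronger hypotheses. Darmois [7], Koopman [15] and Pitman [22] assumed a sufficient statistic of fixed dimension for all sample sizes, and Banerjee [4] assumed that the log-odds themselves are linear. A concept class records only the sign of the log-odds, for a single observation.

In this paper, we show that these signs already determine the form of an analytic model whose score has rank at least two. The formula of Li and Yang holds exactly for exponential families and for the power families of information geometry [2]. For the second question we obtain a necessary condition for finite Euclidean dimension. It becomes necessary and sufficient when one works locally and allows a bounded number of linear tests. Three types of model occur, corresponding to the additive group, the multiplicative group and elliptic curves.

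Several ideas in the proofs have precedents. Scores were used as features by Jaakkola and Haussler [13]. The use of leading exponents to study products of function spaces follows Bachoc et al. [3]. Timorin [26] used pencils of lines to prove rationality results for smooth maps that take lines into planes. Our feature maps need not even be measurable, so regularity has to be proved. The same three groups arise from ternary algebraic relations in the work of Elekes and Szabó [10].

Section 2 fixes notation and lists the classical results we use. The main results are stated in Section 3 and proved in Section 4. Section 5 applies them to some standard classifiers, and Section 6 discusses what remains open.

## 2. Preliminaries

Open sets are nonempty, and a box is a product of open intervals.

### 2.1. Analytic models

Let $\mathcal X\subseteq\mathbb R^k$ and $\Theta\subseteq\mathbb R^m$ be connected and open. An *analytic model* is a family of positive functions $p_\theta(x)$ that is jointly real-analytic on $\mathcal X\times\Theta$. In applications these are densities, but normalization is never used. Write $\ell_\theta=\log p_\theta$. The *scores* are the functions
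$$s_{\theta,\xi}=\sum_i\xi_i\,\partial\ell_\theta/\partial\theta_i,\qquad \theta\in\Theta,\ \xi\in\mathbb R^m.$$
Let $L_\theta$ be the span of $1$ and the scores at $\theta$. We make two assumptions.

**(A1)** $\dim L_\theta=m+1$ for some $\theta$.

**(A2)** The matrix $(\partial^2\ell/\partial x_i\partial\theta_j)$ has rank at least two at some point.

The first says that no parameter is redundant. We call $\theta$ *regular* if (A1) holds at $\theta$ and (A2) holds at some $(x,\theta)$. Regular parameters form a dense open set. For regular $\theta$ and $\xi\ne0$, there is an $\eta$ such that $ds_{\theta,\eta}\wedge ds_{\theta,\xi}\neq0$ on a dense open subset of $\mathcal X$.

### 2.2. Concept classes, VC dimension, and Euclidean dimension

Put $\operatorname{sign}(t)=1$ for $t\ge0$ and $-1$ otherwise. The class induced by the model is
$$\mathcal C=\{\operatorname{sign}(\ell_\theta-\ell_{\theta'}+c):\theta,\theta'\in\Theta,\ c\in\mathbb R\}.$$
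Here $c$ is the log prior odds. Li and Yang take $c=0$; for the networks in their theorem, allowing all $c$ changes neither dimension. For open $U\subseteq\mathcal X$ and $V\subseteq\Theta$, we write $\mathcal C(U,V)$ for the class on $U$ with $\theta,\theta'\in V$.

A finite set is *shattered* if $\mathcal C$ realizes every sign pattern on it. It is *strictly shattered* if this can be done by functions $\ell_\theta-\ell_{\theta'}+c$ with no zero on the set. The supremum of the sizes of shattered sets is $\operatorname{VCdim}(\mathcal C)$.

The Euclidean dimension $\operatorname{Edim}(\mathcal C)$ is the least $r$ for which there are vectors $v_x\in\mathbb R^r$ such that every concept has the form $\operatorname{sign}\langle u,v_x\rangle$. Always $\operatorname{VCdim}\le\operatorname{Edim}$ [9].

A class is *piecewise Euclidean* if there are an integer $q$ and vectors $v_x$ in a finite-dimensional space such that every concept is a Boolean function of $q$ signs $\operatorname{sign}\langle u_j,v_x\rangle$. The $u_j$ and the Boolean function may depend on the concept. This includes finite Euclidean dimension, and also decision trees and threshold networks of bounded size over a fixed feature map. No condition is placed on $x\mapsto v_x$.

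### 2.3. Algebraic functions

By a meromorphic function we mean a quotient of real-analytic functions, possibly complex-valued. The *transcendence degree* of a family of such functions is the supremum of the sizes of subfamilies that satisfy no polynomial relation. It is the analogue of the elimination dimension in [18, Definition 3.1].

A *Nash function* on a box is a real-valued analytic function that is algebraic over the coordinates. Nash functions are closed under differentiation, composition and local inversion. The zeros of a nonzero Nash function are zeros of a nonzero polynomial. Nash functions with everywhere dependent differentials are algebraically dependent. For these facts, and for dimension and quantifier elimination for semialgebraic sets, see [6].

**Lemma 2.1.** *Let $T$ be a finite tuple of algebraically independent analytic functions of $x$ on a connected open set. Let $h(x,\theta)$ be meromorphic, with $\theta$ in a connected open set. Suppose $h(\cdot,\theta)$ is algebraic over $T$ for an open set of $\theta$. Then this holds for every $\theta$ at which $h(\cdot,\theta)$ is defined. Moreover, there is a polynomial $P(t,y;\theta)$ in $(t,y)$, with coefficients analytic in $\theta$, such that*
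$$P(T,h;\theta)\equiv0,\qquad \partial_yP(T,h;\theta)\not\equiv0.$$
*The coefficients can be taken real if $T$ and $h$ are real.*

**Proof.** The monomials of degree at most $n$ in $T$ and $h(\cdot,\theta)$ are linearly dependent exactly when all determinants of their values vanish. After clearing denominators, these are analytic equations in $\theta$. As $n$ varies, their solution sets cover an open set. By Baire's theorem and analyticity, one of them is the whole parameter space.

This proves the first claim, and Cramer's rule gives a nonzero $P$ with analytic coefficients. Choose $P$ of least degree in $y$. That degree is positive because $T$ is independent, and minimality gives the claim about $\partial_yP$. □

### 2.4. Generic points

A property holds *generically* if it holds on a dense $G_\delta$ set. A function on an open set is *generically continuous* if it is defined and continuous on a dense $G_\delta$ subset, its domain. Statements about its values refer to points of the domain.

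The preimage of a dense $G_\delta$ set under a submersion is again dense $G_\delta$. So is a generic slice of a dense $G_\delta$ subset of a product, by the Kuratowski–Ulam theorem [20].

### 2.5. Classical results

**(F1)** A diffeomorphism between connected open subsets of the real projective plane that preserves collinearity is a projective transformation [24].

**(F2)** If finite sets $A,B\subset\mathbb Z^k$ have at least two elements each, then $|A+B|\ge|A|+|B|-1$. Equality forces them to be arithmetic progressions with a common difference [25, Chapter 5].

**(F3)** Let $\Delta_hf=f(\cdot+h)-f$. If $f$ is continuous on an open set and $|\Delta_h^nf|\le C|h|^{4/3}$ for a fixed $n$ and all small $h$, then $f$ is $C^1$. This is Marchaud's theorem [8], applied along coordinate lines.

**(F4)** (Kolchin–Ostrowski [14].) Let $\mathcal K\subseteq\mathcal L$ be fields of characteristic zero with commuting derivations and the same constants. Suppose all first derivatives of $y_1,\dots,y_n\in\mathcal L$ lie in $\mathcal K$. If the $y_i$ are algebraically dependent over $\mathcal K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathcal K$.

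**(F5)** (Riquier [23, Chapter VIII].) Consider the ring of linear partial differential operators with coefficients in a differential field of real meromorphic functions on a box. Let $\mathcal I$ be a left ideal and $D\notin\mathcal I$. Then on some open subset there is a real-analytic $\phi$ with $\mathcal I\phi=0$ and $D\phi\not\equiv0$.

**(F6)** (Weierstrass–Phragmén [21].) Let $\psi$ be analytic near $0$, and suppose that $\psi(s),\psi(s'),\psi(s+s')$ are algebraically dependent. Then $\psi$ is algebraic over one of the functions
$$\Phi(s)=s,\qquad \Phi(s)=e^{\alpha s}\ \ (\alpha\in\mathbb C\setminus\{0\}),\qquad \Phi(s)=\wp(s),\tag{1}$$
where $\wp$ is the Weierstrass function of a lattice. Each function in (1) has such an algebraic addition theorem.

## 3. Main results

**Definition 3.1.** A model *lies in an $m$-dimensional exponential family* if there are a positive function $h$ and an $(m+1)$-dimensional function space $L$ containing $1$ such that $\log(p_\theta/h)\in L$ for all $\theta$. It *lies in an $m$-dimensional power family* if instead $(p_\theta/h)^\beta\in L$ for all $\theta$, with a fixed real $\beta\ne0$.

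**Theorem 3.1.** *For an analytic model satisfying (A1) and (A2), we have $m+1\le\operatorname{VCdim}(\mathcal C)\le\operatorname{Edim}(\mathcal C)$, and the following are equivalent.*

*(a) $\operatorname{VCdim}(\mathcal C)=m+1$.*

*(b) $\operatorname{Edim}(\mathcal C)=m+1$.*

*(c) The model lies in an $m$-dimensional exponential or power family.*

*If (c) fails, some set of $m+2$ points is strictly shattered.*

In the next statement, a log-likelihood ratio means a nonconstant function $\ell_\theta-\ell_{\theta'}$.

**Theorem 3.2.** *For an analytic model satisfying (A1) and (A2), the following are equivalent.*

*(a) $\mathcal C(U,V)$ is piecewise Euclidean for some open $U\subseteq\mathcal X$ and $V\subseteq\Theta$.*

*(b) For some $\Phi$ in (1), the functions $\Phi(f)$, with $f$ a log-likelihood ratio, have finite transcendence degree.*

*(c) The scores have finite transcendence degree and, for some $\Phi$ in (1), the function $\Phi(f)$ is algebraic over the scores for every log-likelihood ratio $f$.*

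*In particular, $\operatorname{Edim}(\mathcal C)<\infty$ implies (b) and (c).*

The Koopman–Pitman–Darmois theorem concludes that the log-likelihood ratios have finite linear dimension. Condition (b) is its counterpart for classification.

**Example 3.1.** Consider Student distributions on $\mathbb R^k$, $k\ge2$, with unknown location and scatter and with $\nu$ degrees of freedom, $\nu$ known. With $\beta=-2/(\nu+k)$, each $p_\theta^\beta$ is a quadratic polynomial. Both dimensions equal $\binom{k+2}2=m+1$.

**Example 3.2.** Assumption (A2) cannot be dropped from either theorem. On $\mathbb R$, take $p_\theta=\frac12N(\theta,1)+\frac12N(-\theta,1)$ with $\theta>0$. The likelihood ratios are monotone in $x^2$, so both dimensions equal $2=m+1$. But the scores $x\tanh(\theta x)-\theta$ have infinite transcendence degree. Hence (c) fails in both theorems.

## 4. Proofs of Theorems 3.1 and 3.2 and related results

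Section 4.1 proves Theorem 3.1. Sections 4.2 and 4.3 turn an arbitrary feature map into polynomial identities. Sections 4.4 and 4.5 use these identities to prove Theorem 3.2.

### 4.1. Models of least VC dimension

As $\varepsilon\downarrow0$,
$$\varepsilon^{-1}(\ell_{\theta+\varepsilon\xi}-\ell_\theta+\varepsilon c)\to s_{\theta,\xi}+c.$$
So every strict sign pattern of $L_\theta$ on a finite set is strictly realized by $\mathcal C$. In particular $\operatorname{VCdim}(\mathcal C)\ge m+1$.

We use one elementary fact twice. If multiplication by a meromorphic function preserves a nonzero finite-dimensional space, then the function is a root of the characteristic polynomial, and so is constant.

**Lemma 4.1.** *Suppose no $m+2$ points are strictly shattered. If $\theta,\theta'$ are regular, then $L_{\theta'}=\mu L_\theta$ for a meromorphic function $\mu$.*

**Proof.** Write $L,L'$ for the two spaces. Let $D,D'$ be the determinants of their bases evaluated at $m+1$ points.

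Take $m+2$ points such that $DD'\neq0$ on every subtuple of size $m+1$. On these points $L$ satisfies one linear relation, whose coefficients are the alternating values of $D$. It realizes every strict sign pattern except the pattern of these coefficients and its negative. The same holds for $L'$, and the two omitted pairs must agree. Thus $DD'$ has the same sign on all the subtuples. Any two tuples with $DD'\ne0$ can be perturbed into joint general position and then joined by exchanging one point at a time. After changing the sign of a basis vector, we therefore have
$$DD'\ge0\quad\text{on }\mathcal X^{m+1}.\tag{2}$$

For a finite set $S$, let $L_S$ be the subspace of $L$ vanishing on $S$. By (A2), the value and two first derivatives at some point are independent functionals on $L$. Evaluations at $m-2$ generic points complete them to a basis of $L^*$. Hence, for generic $S$ of size $m-2$, the space $L_S$ has dimension three and defines a map $\pi$ to the projective plane that is a submersion on a dense open set. In the same way $L'_S$ defines $\pi'$.

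Work on a small open set where both are submersions. A triple that is collinear under $\pi$ is a limit of triples at which $D(\cdot,\cdot,\cdot,S)$ is positive, and of triples at which it is negative. By (2), it is collinear under $\pi'$. In particular $\pi(x)=\pi(x')$ implies $\pi'(x)=\pi'(x')$. So $\pi'=\kappa\circ\pi$ locally, where $\kappa$ is a diffeomorphism preserving collinearity. By (F1) and analytic continuation, $L'_S=\mu_SL_S$ for a meromorphic $\mu_S$.

Now let $S$ range over the $(m-2)$-subsets of a generic set of $m+1$ points. Suppose $S$ and $R$ differ in one point. Then $\mu_S$ is analytic at the point of $R\setminus S$, since some member of $L_S$ is nonzero there. Thus $\mu_S$ maps the two-dimensional space $L_{S\cup R}$ onto $L'_{S\cup R}$, and so does $\mu_R$. Hence $\mu_S/\mu_R$ is constant. All the $\mu_S$ are therefore proportional. Since the $L_S$ span $L$, the lemma follows. □

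**Proof of Theorem 3.1.** Assume (c). In the exponential case every concept is the sign of a member of $L$. In the power case,
$$\operatorname{sign}(\ell_\theta-\ell_{\theta'}+c)=\operatorname{sign}\big(\beta\,[e^{\beta c}(p_\theta/h)^\beta-(p_{\theta'}/h)^\beta]\big),$$
so the same is true. Thus (c) implies (b), and (b) implies (a). It remains to deduce (c) when no $m+2$ points are strictly shattered.

Fix a regular $\theta_0$ and put $L=L_{\theta_0}$. By Lemma 4.1, for $\theta$ near $\theta_0$ there is $b_\theta\in L$ with $b_\theta L_\theta=L$, unique up to a scalar. It spans the kernel of a linear system that is analytic in $\theta$ and has constant rank. So we may choose it analytically, with $b_{\theta_0}=1$.

Write $s_\xi=s_{\theta,\xi}$, and let $\partial_\xi$ denote differentiation in $\theta$. Since $\partial_\xi b_\theta/b_\theta\in L_\theta$, there are a one-form $\omega$ and a real matrix $M(\theta)$ with
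$$\partial_\xi\log b_\theta=\omega(\xi)+s_{M\xi}.\tag{3}$$
Differentiating $b_\theta s_\xi\in L$ gives $\partial_\eta\partial_\xi\ell+s_\xi s_{M\eta}\in L_\theta$. Therefore
$$s_\xi s_{M\eta}-s_\eta s_{M\xi}\in L_\theta\quad\text{for all }\xi,\eta.\tag{4}$$

We claim that $M$ is scalar. Work over $\mathbb C$, let $\beta$ be an eigenvalue, and suppose $M'=M-\beta I\neq0$. Relation (4) also holds for $M'$. Put
$$K_1=\mathbb C+\{s_\xi:\xi\in\ker M'\},\qquad K_2=\mathbb C+\{s_\xi:\xi\in\operatorname{im}M'\}.$$
Then $K_1K_2\subseteq L_\theta$. Both spaces have dimension at least two, and their dimensions add up to $m+2$.

Expand functions at a point $x$ where (A2) holds. Let $e(f)\in\mathbb Z^k$ be the least exponent in the Taylor series of $f\ne0$, in graded lexicographic order. Then $e(fg)=e(f)+e(g)$, and a space of dimension $j$ has exactly $j$ least exponents. So $e(K_1)+e(K_2)\subseteq e(L_\theta)$, and (F2) shows that $e(L_\theta)$ is an arithmetic progression. But by (A2) it contains $0$ and two distinct unit vectors. This contradiction proves the claim.

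Now (3) reads $d_\theta\log b_\theta=\omega+\beta(\theta)\,d_\theta\ell$. Applying $d_\theta$ gives $d\omega+d\beta\wedge d_\theta\ell=0$. The coordinate scores are independent modulo constants and $m\ge2$, so $\beta$ is constant. Locally, then,
$$\log b_\theta=\beta(\ell_\theta-\ell_{\theta_0})+c(\theta).$$
If $\beta\ne0$, then $(p_\theta/p_{\theta_0})^\beta\in L$. If $\beta=0$, then $L_\theta=L$, and integration gives $\ell_\theta-\ell_{\theta_0}\in L$. Both conclusions extend to $\mathcal X\times\Theta$ by analyticity. □

### 4.2. From signs to linear relations

A vector-valued function is *free* if its components are linearly independent on every open set. It is *degenerate* on a set if its values there lie in a proper linear subspace.

**Lemma 4.2.** *Suppose $\mathcal C(U,V)$ is piecewise Euclidean. After shrinking $U$, there is a free, generically continuous function $w:U\times\mathbb R^r\to\mathbb R^r$ with the following property. For every $F=\ell_\theta-\ell_{\theta'}+c$ with $\theta,\theta'\in V$, it is degenerate on $\{F=0,\ dF\neq0\}\times\mathbb R^r$.*

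**Proof.** Scale the features so that $|v_x|\le1$. Among non-meager sets $E\subseteq U$, choose one for which the space $Z$ of polynomials of degree at most $q$ vanishing on $\{v_x:x\in E\}$ has the largest dimension. A polynomial of degree at most $q$ outside $Z$ then vanishes at $v_x$ for only a meager set of $x\in E$. Let $\pi=(\pi_1,\dots,\pi_r)$ be a basis of a complement of $Z$. Shrink $U$ so that $E$ is non-meager in each of its open subsets.

For $x\in U$, let $G_x$ be the set of limits of sequences $v_{x_n}$ with $x_n\in E$ and $x_n\to x$. It is nonempty, and it contains $v_x$ when $x\in E$. For each rational open ball $O$, put $E_O=\{x\in E:v_x\in O\}$. Remove from $U$ the boundaries of all the closed sets $\overline{E_O}$. This leaves a dense $G_\delta$ set $U_0$, and
$$x\in U_0,\quad G_x\cap O\neq\emptyset\quad\Longrightarrow\quad E_O\text{ is dense near }x.\tag{5}$$

By (5), for $x\in U_0$ every point of $G_x$ is close to $G_{x'}$ for all $x'$ close to $x$. Let $\Pi(x)$ be the orthogonal projection onto the span of $\pi(G_x)$. Near a point where its rank is maximal over $U_0$, it therefore has constant rank and is continuous on $U_0$. Shrink $U$ to such a neighborhood, and put $w(x,z)=\Pi(x)z$.

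If $\langle u,w\rangle=0$ on an open set, then $\langle u,\pi(v_x)\rangle=0$ on a non-meager subset of $E$. So $u=0$, and $w$ is free.

Given $F$, consider the $q$ linear forms that determine $\operatorname{sign}F$. Let $P$ be the product of those not in $Z$. It vanishes at $v_x$ on only a meager subset of $E$. Hence $P\equiv\langle u,\pi\rangle$ modulo $Z$, with $u\ne0$.

Let $x\in U_0$ satisfy $F(x)=0$ and $dF(x)\ne0$. Suppose $P$ is nonzero at a point of $G_x$. Then, for a small ball $O$ around that point, all $q$ signs are constant on $E_O$. So $\operatorname{sign}F$ is constant on $E_O$, which contradicts (5). Thus $P$ vanishes on $G_x$, as does every member of $Z$. Therefore $\langle u,w(x,z)\rangle=0$. □

### 4.3. Functions that are degenerate on lines

Identify the line $y_2=ay_1+b$ with the pair $(a,b)$. A *flag* is a pair $(y,a)$ with $y\in\mathbb R^2$, and its line is $\lambda(y,a)=(a,y_2-ay_1)$. Incidence can also be written as $b=-y_1a+y_2$, so points and lines may be interchanged. In this subsection, Hölder means Hölder with exponent $2/3$.

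**Lemma 4.3.** *Let $\mathcal U$ be a countable family of generically continuous $\mathbb R^r$-valued functions on an open set of lines. Every open set of flags with lines in that set contains a box $Y\times J$ with subspaces $B(y)\subseteq\mathbb R^r$, $y\in Y$, such that:*

*(i) $B$ has a Hölder frame, which is $C^1$ if the members of $\mathcal U$ are Hölder;*

*(ii) $B(y)$ is orthogonal to $u(\lambda(y,a))$ for all $u\in\mathcal U$ and $a\in J$;*

*(iii) for each open interval $J'\subseteq J$ and generic $y$, these vectors with $a\in J'$ span $B(y)^\perp$.*

**Proof.** Choose a countable dense set $A$ of slopes such that $u(a,\cdot)$ is generically continuous for all $a\in A$ and $u\in\mathcal U$. For generic $y$, let $E_J(y)$ be the span of all $u(\lambda(y,a))$ with $a\in A\cap J$. Choose the box $Y\times J$ to minimize
$$\rho=\max_{y\in Y}\dim E_J(y).$$
Every smaller box has the same value of $\rho$. The case $\rho=0$ is immediate, so assume $\rho\ge1$.

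Apply this to two disjoint subintervals of $J$ in turn. We obtain a generic point $y^0$ and functions
$$u_j(y)=u^{(j)}(\lambda(y,a_j)),\qquad u^{(j)}\in\mathcal U,\quad 1\le j\le2\rho,$$
such that $a_i\ne a_j$ whenever $i\le\rho<j$, and each half of the list is a basis of $E_J(y)$ at $y^0$ and at generic $y$ nearby. The function $u_j$ is constant in the direction $e_j=(1,a_j)$.

Fix $\sigma_0\perp E_J(y^0)$. For generic $y$ near $y^0$, let $\sigma(y)$ be the unique vector in $\sigma_0+E_J(y^0)$ orthogonal to $E_J(y)$. This function is bounded and generically continuous.

*A difference estimate.* We claim that, for generic $(y,h)$ near $(y^0,0)$,
$$|\Delta_h^\rho\sigma(y)|\le C\,\operatorname{osc}(u_1,\dots,u_{2\rho})\operatorname{osc}(\sigma).\tag{6}$$
The oscillations are taken on the disc of radius $C|h|$ about $y$. Denote their product by $\epsilon$, and put $\sigma_j=\langle u_j(y),\sigma(\cdot)\rangle$.

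If $y',y''$ lie in the disc and $y'-y''$ is parallel to $e_j$, then $\langle u_j(y'),\sigma(y')-\sigma(y'')\rangle=0$. Hence $|\sigma_j(y')-\sigma_j(y'')|\le\epsilon$.

Fix $i\le\rho$. For each $j>\rho$, choose $h_j$ parallel to $e_j$ with $h-h_j$ parallel to $e_i$. Then
$$\Delta_h^\rho\sigma_i(y)=\Delta_{h_{\rho+1}}\cdots\Delta_{h_{2\rho}}\sigma_i(y)+O(\epsilon).$$
The function $\sigma_i$ is a linear combination of the $\sigma_j$, $j>\rho$, with bounded coefficients, and $\Delta_{h_j}\sigma_j=O(\epsilon)$. So $\Delta_h^\rho\sigma_i(y)=O(\epsilon)$. Since $\Delta_h^\rho\sigma(y)\in E_J(y^0)$ and the $u_i(y)$ are close to a basis of that space, (6) follows.

*Hölder continuity.* Work in a neighborhood of $y^0$ where the $u_j$ have oscillation at most $\delta$. Let $\omega(t)$ be the oscillation of $\sigma$ on the disc of radius $t$ about a given point. Let $n$ be a multiple of $\rho$, and let $y,y+h$ be a generic pair in this disc.

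By (6) and Newton's formula, the sequence $\sigma(y+jh)$, $0\le j\le n$, is within $Cn^\rho\delta\,\omega(Cnt)$ of a polynomial in $j$ of degree less than $\rho$. Interpolation at $0,n/\rho,\dots,n$ bounds the first difference of this polynomial by $C/n$ times its oscillation on these nodes. Thus
$$\omega(t)\le(C/n+Cn^\rho\delta)\,\omega(Cnt),$$
with $C$ independent of $n$ and $\delta$. Choose $n$ large, and then $\delta$ small, so that the factor is at most $(Cn)^{-2/3}$. Iteration gives $\omega(t)=O(t^{2/3})$, uniformly near $y^0$.

So $\sigma$ extends to a Hölder function near $y^0$. If the $u_j$ are Hölder too, (6) and (F3) show that $\sigma$ is $C^1$.

Shrink $Y$ to this neighborhood. Let $B(y)$ be spanned by the $\sigma(y)$, as $\sigma_0$ runs over a basis of $E_J(y^0)^\perp$. This gives (i). Property (ii) holds on a dense set of flags, and hence by continuity. Property (iii) follows from the minimality of $\rho$. □

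Now let $w(y,z)\in\mathbb R^r$ be generically continuous on a box, with $y\in\mathbb R^2$. We call $w$ *degenerate on lines* if it is degenerate on every set $\{y_2=ay_1+b\}$ with $a$ in some fixed open interval.

An *aligned tuple* consists of $r$ points on one such set. It is parametrized by $a$, $b$ and the coordinates of the points other than $y_2$. Degeneracy on lines means that the determinant of the $r$ values of $w$ vanishes on aligned tuples. By continuity, it suffices to check generic ones.

**Proposition 4.1.** *Suppose $w$ is degenerate on lines.*

*(i) There is a nonzero polynomial vector $P(a,b)$ such that, on an open subset,*
$$\langle P(a,y_2-ay_1),w(y,z)\rangle=0\quad\text{for all }a.$$

*(ii) If $w$ is free, then on an open subset $(w,y)$ takes values in a semialgebraic set whose projection to the $w$-coordinates has finite fibers.*

**Proof.** Take a countable dense set of $z$ for which $w(\cdot,z)$ is generically continuous. Apply Lemma 4.3 to these functions, with points and lines interchanged. The resulting subspaces are nonzero, by degeneracy and property (iii). This gives a nowhere zero Hölder function $u$ of the line such that
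$$\langle u(\lambda(y,a)),w(y,z)\rangle=0$$
on a box of flags.

For $n=0,\dots,r$ in turn, apply Lemma 4.3 to $(u,au,\dots,a^nu)$. On a smaller box we obtain $C^1$ bundles $B_n(y)$. For generic $y$, the space $B_n(y)$ consists of the polynomial vectors $Q(a)$ of degree at most $n$ such that $\langle u(\lambda(y,a)),Q(a)\rangle=0$ for all slopes in the box.

The function $u(\lambda(y,a))$ is constant along the vector field $D=\partial_{y_1}+a\,\partial_{y_2}$. Hence $D$ maps $C^1$ sections of $B_n$ to sections of $B_{n+1}$. Put
$$A_n(y,a)=\{Q(a):Q\in B_n(y)\}.$$
These spaces increase with $n$, contain $w(y,z)$, and are orthogonal to $u$. Shrink the box so that their dimensions are constant. All are less than $r$, so $A_n=A_{n+1}$ for some $n<r$.

A frame of $A_n$ then satisfies a linear differential equation along $D$. So $A_n$ depends only on the line $\lambda(y,a)$. Its orthogonal projection $\Pi$ is continuous, and for each fixed $y$ it is rational in $a$ of bounded degree.

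Parametrize an open set of lines by their heights $s,t$ at two nearby values of $y_1$. Each entry $f(s,t)$ of $\Pi$ is rational in each variable separately, of degree at most some $d$. For each $s$, consider the vector
$$(s^i,\ s^if(s,\cdot))_{0\le i\le d}\in\mathbb R(t)^{2d+2}.$$
Any $2d+2$ of these vectors have a determinant that vanishes at every $t$. So all of them satisfy one nontrivial linear relation over $\mathbb R(t)$. This shows that $f$ is rational in $(s,t)$, and hence in $(a,b)$. A nonzero column of $I-\Pi$, cleared of denominators, is the vector $P$ in (i).

If $w$ is free, the polynomial $\langle P(a,b),w(y,z)\rangle$ in $(a,b)$ is nonzero on a smaller open set. By (i), it is divisible by $b+ay_1-y_2$. A nonzero polynomial has finitely many such factors, and divisibility is a semialgebraic condition. This proves (ii). □

### 4.4. Algebraicity of scores and decision boundaries

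Assume condition (a) of Theorem 3.2. Shrink $V$ so that all its points are regular, and take $w$ from Lemma 4.2. From now on $U$ denotes an open subset of $\mathcal X\times\mathbb R^r$ on which $w$ is given; the model ignores the added coordinates.

Given $\theta\in V$ and $\xi\ne0$, choose $\eta$ as in Section 2.1. Near a generic point, $y_1=s_{\theta,\eta}$ and $y_2=s_{\theta,\xi}$ are part of a coordinate system, and
$$F_{a,\varepsilon}:=\varepsilon^{-1}\big(\ell_{\theta+\varepsilon(\xi-a\eta)}-\ell_\theta\big)=y_2-ay_1+O(\varepsilon).\tag{7}$$
Move each point of an aligned tuple in the $y_2$ direction onto the level set $F_{a,\varepsilon}=b$. For fixed small $\varepsilon$, each moved point depends submersively on the parameters of the tuple. Taking $\varepsilon=1/\nu$ with $\nu\to\infty$, Lemma 4.2 gives the following.

**(L)** A generic aligned tuple is a limit of tuples that lie in the domain of $w$ and on the level sets $F_{a,1/\nu}=b$. The determinant of $w$ vanishes on each of them.

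**Lemma 4.4.** *The scores have transcendence degree at most $r$.*

**Proof.** By (L), $w$ is degenerate on lines in the coordinates above. Take any $r+1$ nonzero scores with parameters in $V$. Apply Proposition 4.1(ii) to each in turn, shrinking the open set each time. On the final open set, $w$ and these scores generically take values in a semialgebraic set of dimension at most $r$. So the scores satisfy a polynomial relation, which extends to $\mathcal X$ by analyticity. Lemma 2.1 extends the conclusion from $V$ to $\Theta$. □

We next transfer the model to a space with algebraically independent coordinates. Let $T'$ be a transcendence basis of the scores. By Lemma 2.1 and the implicit function theorem, on smaller boxes $U$ and $V$ we have
$$\partial\ell_\theta/\partial\theta_i=S_i(T',\theta).$$
Here $S_i(t,\theta)$ is analytic, and it is a simple root of a polynomial in $(t,S_i)$ with coefficients analytic in $\theta$. Hence $S_i$ and all its $\theta$-derivatives are Nash in $t$.

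A Nash function vanishing on $T'(U)$ is zero. So the form $\sum_iS_i\,d\theta_i$ is closed for every $t$. Fix $\theta_0\in V$, and let $g_\theta(t)$ be its primitive with $g_{\theta_0}=0$.

Start with $T=T'$ and treat the components of $w$ in turn. If a component is algebraically independent of $T$ on every open set, append it to $T$. Otherwise choose a relation of least degree in that component that is valid on some open set. Its derivative is nonzero at some point of the domain. Near that point the component is a Nash function of $T$, and we shrink $U$ accordingly.

In the end we have a box $\Omega\subseteq\mathbb R^N$ and a generically continuous map $T:U\to\Omega$ whose components are algebraically independent on every open set. Moreover,
$$w=H(T),\qquad \ell_\theta-\ell_{\theta_0}=g_\theta(T),$$
where $H$ is Nash and free. The function $g_\theta$ depends only on the coordinates belonging to $T'$.

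Call an analytic function $f$ on a connected open subset of $\Omega$ *admissible* if the vectors
$$X_1\cdots X_nH,\qquad n\ge0,\quad X_l\in\{(\partial_if)\partial_j-(\partial_jf)\partial_i: 1\le i,j\le N\},\tag{8}$$
span a proper subspace at each point. Where $df\neq0$, they span the same space as the values of $H$ on the local level set of $f$. Admissibility is a system of polynomial equations in the derivatives of $f$, with Nash coefficients. It is therefore preserved by analytic continuation, both in $t$ and in parameters.

**Lemma 4.5.** *For all $\theta,\theta'\in V$, the function $g_{\theta'}-g_\theta$ is admissible.*

**Proof.** Take $\xi=\theta'-\theta\neq0$ and use the coordinates of (7) near a point of the domain of $T$. After a local Nash change of coordinates in $\Omega$, we may assume $T_1=y_1$ and $T_2=y_2$. This preserves algebraic independence. Write $\tau=(t_1,t_3,\dots,t_N)$.

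For $a$ and $\varepsilon$ near zero, solve
$$\varepsilon^{-1}\big(g_{\theta+\varepsilon(\xi-a\eta)}-g_\theta\big)=b$$
for $t_2$. The solution is $t_2=at_1+b+O(\varepsilon)$, and its Taylor coefficients in $\varepsilon$ are Nash in $(\tau,a,b)$. Let $R(\tau^1,\dots,\tau^r,a,b,\varepsilon)$ be the determinant of $H$ at $r$ points of this level set. We show that $R\equiv0$.

Otherwise $R=\varepsilon^n\widetilde R$, where $\widetilde R$ is analytic and $\widetilde R|_{\varepsilon=0}$ is a nonzero Nash function. By (L) and the continuity of $T$ on its domain, this Nash function vanishes at the $T$-images of generic aligned tuples. So some nonzero polynomial $Q(\tau^1,\dots,\tau^r,a,b)$ vanishes at the images of all aligned tuples in the domain.

For generic $(a,b)$, the polynomial $Q(\cdot,a,b)$ is nonzero. Hence the monomials in $T_1,T_3,\dots,T_N$ of degree at most $\deg Q$ are linearly dependent on $\{y_2=ay_1+b\}$. Indeed, if they were independent, their $r$-fold products would be independent on tuples.

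Thus the vector $\mu$ of these monomials is degenerate on lines. By Proposition 4.1(i), there is a nonzero polynomial vector $P$ such that
$$\langle P(a,T_2-aT_1),\ \mu(T_1,T_3,\dots,T_N)\rangle=0$$
on an open set, for all $a$. The substitution $b=T_2-aT_1$ is invertible, so the left side is a nonzero polynomial in $a$ and $T$. This contradicts the algebraic independence of $T$.

So $R\equiv0$. Setting $a=0$ shows that $g_{\theta+\varepsilon\xi}-g_\theta$ is locally admissible for small $\varepsilon$. Analytic continuation to all of $\Omega$ and to $\varepsilon=1$ completes the proof. □

### 4.5. The addition theorem

We record a consequence of (A2). If $\phi$ is a nonconstant analytic function on a box in $\Omega$, then
$$dg_\theta\wedge d\phi\not\equiv0\quad\text{for a dense open set of }\theta\in V.\tag{9}$$
Otherwise the wedge product would vanish for all $\theta$. Differentiating in $\theta$ would then make all the $d_tS_i$ parallel, contrary to (A2).

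**Lemma 4.6.** *For a dense open set of $\theta\in V$, the derivatives $\partial g_\theta/\partial t_i$ are Nash.*

**Proof.** Let $\mathcal N$ be the fraction field of the Nash functions on $\Omega$. Let $\mathcal L$ be the fraction field of the analytic functions on $\Omega\times V$ whose Taylor coefficients in $\theta$ at $\theta_0$ are Nash. Then $g\in\mathcal L$. Comparing Taylor coefficients shows that the constants of $\mathcal L$ for the $\theta$-derivations are exactly $\mathcal N$.

Let $\mathcal K\subseteq\mathcal L$ consist of the elements that are algebraic over the coordinates $t_i$ and the analytic functions of $\theta$. This field contains $\mathcal N$ and the $S_i$, and it is closed under all partial derivatives. Define a left ideal by
$$\mathcal I=\{D\in\mathcal N[\partial_{t_1},\dots,\partial_{t_N}]:Dg\in\mathcal K\}.$$
If every $\partial_{t_i}$ lies in $\mathcal I$, the lemma follows by specializing $\theta$ in the algebraic equations of the $\partial_{t_i}g$. Otherwise (F5) gives a nonconstant analytic function $\phi$ on a smaller box with $\mathcal I\phi=0$.

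Choose monomial operators $\partial^\gamma$, $\gamma\in\Gamma$, that form an $\mathcal N$-basis of the operators modulo $\mathcal I$. The $\theta$-derivatives of each $\partial^\gamma g$ lie in $\mathcal K$. No nontrivial $\mathcal N$-combination of the $\partial^\gamma g$ lies in $\mathcal K$. By (F4), they are algebraically independent over $\mathcal K$.

Every monomial operator can be written as
$$\partial^\delta=\sum_{\gamma\in\Gamma}c_{\delta\gamma}\partial^\gamma+D_\delta,\qquad c_{\delta\gamma}\in\mathcal N,\quad D_\delta\in\mathcal I.$$
In each equation defining admissibility, replace $\partial^\delta f$ by $\sum_\gamma c_{\delta\gamma}Z_\gamma+D_\delta g$. The result is a polynomial in the $Z_\gamma$ over $\mathcal K$. By Lemma 4.5 it vanishes at $Z_\gamma=\partial^\gamma g$, so it is the zero polynomial. Now substitute $Z_\gamma=\partial^\gamma(g-a\phi)$ and use $D_\delta\phi=0$. We find that $g_\theta-a\phi$ is admissible for all $\theta$ and all real $a$.

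For $\theta$ as in (9), use $y_1=\phi$ and $y_2=g_\theta$ as part of a local coordinate system. Then $H$ is degenerate on lines. By Proposition 4.1(ii), a piece of the graph of $g_\theta$ lies in a semialgebraic set with finite fibers over $\Omega$. So $g_\theta$ is Nash, and so are its derivatives. □

**Proof of Theorem 3.2.** *(a) implies (c).* Lemma 4.4 gives the first assertion of (c).

Suppose $f$ is nonconstant and admissible, with Nash derivatives. Inside any open set, choose a smaller one on which $df\ne0$ and the span of (8) has constant dimension. This span is a proper subspace. It is constant on local level sets of $f$, and its orthogonal projection is Nash. It contains $H(t)$ and $H$ is free, so it is not constant. An entry of the projection therefore gives a nonconstant analytic function $\psi$ of one variable such that $\psi(f)$ is Nash.

Fix $\theta_1$ in the set of Lemma 4.6, with $g_{\theta_1}$ nonconstant. Let $\theta$ lie in the same set and satisfy $dg_\theta\wedge dg_{\theta_1}\not\equiv0$. By (9), such $\theta$ form a dense open set. By Lemma 4.5 and the preceding paragraph, on a common open set there are nonconstant Nash functions
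$$\psi_1(g_{\theta_1}),\qquad\psi_2(g_\theta-g_{\theta_1}),\qquad\psi_3(g_\theta).$$
Their differentials are dependent, so they are algebraically dependent. Thus a nonzero polynomial $Q$ satisfies
$$Q(\psi_1(a),\psi_2(b),\psi_3(a+b))=0$$
on an open set of $(a,b)$.

Choose a generic $(a_0,b_0)$ in this set, and put $\psi(s)=\psi_3(a_0+b_0+s)$. Setting $b=b_0$ or $a=a_0$ shows that $\psi_1(a_0+s)$, $\psi_2(b_0+s)$ and $\psi(s)$ are algebraic over one another. Hence $\psi(s),\psi(s'),\psi(s+s')$ are algebraically dependent. By (F6), $\psi$ is algebraic over some $\Phi$ in (1). Translates of $\Phi$ are algebraic over $\Phi$. So $\Phi(g_{\theta_1})$ and $\Phi(g_\theta)$ are algebraic in $t$.

Another value of $\theta$ may give another function $\widetilde\Phi$. Both $\Phi(g_{\theta_1})$ and $\widetilde\Phi(g_{\theta_1})$ are algebraic in $t$. Restricting to a line on which $g_{\theta_1}$ is nonconstant shows that $\Phi$ and $\widetilde\Phi$ are algebraic over each other. So one $\Phi$ serves for all these $\theta$.

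Since $g_\theta$ involves only the coordinates of $T'$, the function $\Phi(\ell_\theta-\ell_{\theta_0})$ is algebraic over $T'$ for an open set of $\theta$. By the addition theorem, the same holds for $\Phi(\ell_\theta-\ell_{\theta'})$ on an open set of pairs. Lemma 2.1 extends this to all log-likelihood ratios.

*(c) implies (b).* This is immediate.

*(b) implies (a).* Let $T$ now be a transcendence basis of the functions in (b), restricted to a box where it is analytic. Fix $\theta_0$ and put $f_\theta=\ell_\theta-\ell_{\theta_0}$. By Lemma 2.1, near a generic point $(x_1,\theta_1)$ the value $\Phi(f_\theta(x))$ is a simple root of a polynomial $P(T(x),\cdot\,;\theta)$. On a small box $U\times V$, it is the only root in a fixed disc. Regarding complex numbers as real pairs, it is therefore a fixed semialgebraic function of $T(x)$ and the coefficients of $P$.

We may assume that $\Phi$ is finite, with nonzero derivative, at $s_0=f_{\theta_1}(x_1)$. Choose $\delta>0$ small. For $|s-s_0|,|c|\le\delta$, the addition theorem makes $\Phi(s+c)$ a fixed semialgebraic function of $\Phi(s)$ and $\Phi(s_0+c)$. Also, one of $\pm\operatorname{Re}\Phi,\pm\operatorname{Im}\Phi$ is strictly increasing on $[s_0-2\delta,s_0+2\delta]$.

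Shrink $U\times V$ so that $|f_\theta-s_0|<\delta/2$. Concepts with $|c|>\delta$ are then constant. For $|c|\le\delta$, the inequality $f_\theta(x)+c\ge f_{\theta'}(x)$ is a fixed semialgebraic condition on $T(x)$ and finitely many numbers depending only on $(\theta,\theta',c)$. By quantifier elimination, it is a fixed Boolean combination of polynomial inequalities. Each of these is linear in a fixed finite list of monomials in $\operatorname{Re}T$ and $\operatorname{Im}T$. Hence $\mathcal C(U,V)$ is piecewise Euclidean. □

## 5. Application to graphical models and other classifiers

Theorem 3.1 also gives a converse to the result of Li and Yang for discrete models, when the object to be classified is a sample.

**Corollary 5.1.** *Let $P_\theta$ be a positive analytic family of distributions on a finite set, with $m\ge2$ parameters and nonsingular Fisher information at some point. The class induced by $n$ independent observations has VC dimension $m+1$ for every $n$ if and only if the family lies in an $m$-dimensional log-linear model.*

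**Proof.** In terms of the vector $x$ of empirical frequencies, the concepts are those of $\ell_\theta(x)=\sum_ix_i\log P_\theta(i)$. This defines an analytic model on the open simplex that satisfies (A1) and (A2). It does not lie in a power family, because exponentials of distinct linear functions are linearly independent.

If the family lies in no $m$-dimensional log-linear model, Theorem 3.1 gives $m+2$ strictly shattered points. We may perturb them to rational points with a common denominator $n$.

Conversely, in the log-linear case the concepts are signs of members of an $(m+1)$-dimensional space. The scores already shatter $m+1$ constant samples. □

**Example 5.1.** A Gaussian Bayesian network with $k\ge2$ vertices and $e$ edges has $m=2k+e$ parameters. Together with the constants, its log-likelihood ratios span a space of dimension $1+2k+e'$, where $e'$ counts the edges of the moral graph. It does not lie in a power family, for the reason just given. Hence $\operatorname{VCdim}(\mathcal C)=m+1$ exactly when the graph has no V-structure.

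**Example 5.2.** On $\mathbb R^2$, let $p_\theta=\frac12N(\theta,I)+\frac12N(-\theta,I)$. The coordinate scores are $x_i\tanh\langle\theta,x\rangle-\theta_i$, so (A1) and (A2) hold. Exponentials with rationally independent frequencies are algebraically independent, so the scores have infinite transcendence degree.

By Theorem 3.2, $\operatorname{Edim}(\mathcal C)=\infty$, and $\mathcal C$ is not piecewise Euclidean even locally. The VC dimension is finite, because the class is definable in the real exponential field [17,27].

The Euclidean dimension is also infinite for bivariate Student distributions with unknown location $\mu$ and unknown degrees of freedom $\nu$. Over the rational functions, their scores generate the functions $\log(\nu+|x-\mu|^2)$, which have infinite transcendence degree by (F4).

**Example 5.3.** Consider naive Bayes with two features of unit scale and unknown locations. With two Gaussian features, $\operatorname{Edim}(\mathcal C)=3$. With two Cauchy features, $1/p_\theta$ is a polynomial of bidegree $(2,2)$, so $\operatorname{Edim}(\mathcal C)\le9$. With one of each,
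$$\ell_\theta(x)=-\tfrac12(x_1-\theta_1)^2-\log\big(1+(x_2-\theta_2)^2\big)+\text{const}.$$
The scores are rational, so condition (c) requires every $\Phi(\ell_\theta-\ell_{\theta'})$ to be algebraic in $x$. Varying only $\theta_1$ forces $\Phi(s)=s$. Varying only $\theta_2$ rules this out. Hence $\operatorname{Edim}(\mathcal C)=\infty$.

**Example 5.4.** The elliptic case does occur. On the unit disc, take
$$p_\theta(x)\propto\exp E(\langle\theta,x\rangle),\qquad E(s)=\int_0^s(1+t^4)^{-1/2}\,dt.$$
The scores are algebraic in $x$, and the inverse of $E$ is an elliptic function. So condition (c) holds with a Weierstrass function, and with neither of the other two choices in (1).

## 6. Discussion

For analytic models satisfying (A1) and (A2), the identity that Li and Yang found for Markov networks characterizes exponential and power families. The much weaker requirement that finitely many features suffice still forces an algebraic structure governed by a one-dimensional group. In both cases, the form of the densities is recovered from the signs of their comparisons.

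Three questions remain. First, Theorem 3.2 is an equivalence for the local, piecewise notion. For a single half-space on the whole sample space it gives only a necessary condition, and we have not determined which of these models have finite Euclidean dimension.

Second, the freedom to vary the class priors is essential. With equal priors, any model $p_\theta=\varphi(f_\theta)$ has finite Euclidean dimension when $\varphi$ is strictly increasing and the $f_\theta$ lie in a finite-dimensional space. A classification for that class must therefore allow arbitrary link functions.

Third, Theorem 3.2 concerns one feature map on an entire open set. It gives no rate of growth for the Euclidean dimension on finer and finer finite grids. Such a bound would be of direct interest for discretized features.
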